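\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fit}{\hat\alpha}

\title{Explaining When Regularization Helps Data Attribution:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Influence functions score training examples by their effect on a prediction, and the quality of the scores depends on a regularization parameter. Wang et al.\ (2025) gave a condition under which raising this parameter increases the Population Pearson Linear Datamodeling Score. Their proof passes through three auxiliary results, a case distinction, and a weighted Cauchy--Schwarz inequality. In this work, we give a short, self-contained proof of the same theorem under the same hypotheses. As the regularization grows, the suitably rescaled score vector moves along the inward normal of an ellipsoid. The condition says that the vector of true effects lies inside that ellipsoid, so the scores move toward it. Algebraically, the argument is the expansion of one square, and it gives an exact formula for the derivative. From this formula we also obtain a less restrictive condition and show that the threshold in the theorem cannot be lowered.
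\end{abstract}

\section{Introduction}

Data attribution asks how much each training example matters for a given prediction. Influence functions~\citep{koh2017} answer with a bilinear form in gradients, weighted by the inverse of a regularized curvature matrix. The answer is commonly judged by the Linear Datamodeling Score (LDS)~\citep{park2023}, which compares it with the outcome of retraining on random subsets.

Because retraining is expensive, it is useful to understand in advance how the LDS responds to the \textbf{regularization parameter} $\lambda$. The main theorem of \citet[Theorem~4.3]{wang2025} addresses this question: an inequality between two normalized bilinear forms implies that a population version of the LDS is increasing in $\lambda$. One side of the inequality is the indicator on which their selection rule for $\lambda$ is built. In their proof, the inequality appears at the end of a long calculation, as what is left after a bound has been applied.

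In this work, we start from the meaning of the inequality. Regress the vector of true effects on the vector of scores. The inequality says that the slope is positive and that a certain convex quadratic is smaller at the true vector than at the fitted one. Raising $\lambda$ pushes the fitted vector down the gradient of that same quadratic, and the theorem follows.

Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove the theorem at full strength in three short steps (Appendix~\ref{app:main}). The proof uses no auxiliary lemma and no cited result, and it covers gradient projection.
\item We express the derivative exactly as the margin in the condition plus one square.
\item We deduce that a term of order $1/\lambda$ can be removed from the condition, and that its threshold is optimal over general subset responses.
\end{itemize}

\section{Background}
\label{sec:background}

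This section fixes the setting, which is that of \citet{wang2025}, and reviews the work closest to ours.

\subsection{The Attribution Method and Its Regularization}

\paragraph{Notation.} Let $S=\{z_1,\dots,z_n\}$ be a training set, $L(z,\theta)$ a differentiable loss, and $\theta_A^*\in\R^p$ a minimizer of the average loss over $A\subseteq S$. We fix a test example $z'$ with model output $f(z',\theta)$ and omit $z'$ from subscripts. Let $v:=\nabla_\theta f(z',\theta_S^*)$, and let $J\in\R^{n\times p}$ have rows $\nabla_\theta L(z_i,\theta_S^*)^\top$. Optimality of $\theta_S^*$ gives
\begin{equation}
\mathbf 1^\top J=0. \label{eq:stationary}
\end{equation}
On $\R^n$ we use the inner product $\ip{x}{y}:=\frac1n x^\top y$. A dot denotes differentiation in $\lambda$.

\paragraph{The attributor.} The empirical Fisher information matrix is $F:=\frac1nJ^\top J$. For $\lambda>0$, the influence function with this curvature (IFFIM) assigns to $z_i$ the $i$th entry of the \emph{score vector}
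\begin{equation}
\tau:=-J(F+\lambda I_p)^{-1}v\in\R^n. \label{eq:tau}
\end{equation}

\subsection{The Evaluation Metric}

\begin{definition}[Population Pearson LDS~\citep{wang2025}]
Fix $1\le a<n$, and let $A$ be a uniformly random subset of $S$ of size $a$. Define the prediction $X:=\sum_{z_i\in A}\tau_i$ and the response $Y:=f(z',\theta_A^*)$. The \emph{Population Pearson LDS} is
\[
c_p(\lambda):=\frac{\Cov(X,Y)}{\sqrt{\Var X\cdot\Var Y}}.
\]
\end{definition}

As in any statement about a correlation, both variances are understood to be positive.

\subsection{Related Work on Regularization and the Pearson LDS}

The only earlier proof of the theorem that we know is the original one~\citep[Appendix~B.3]{wang2025}. Our Eq.~\eqref{eq:cp} occurs within it, with a longer derivation, and our quadratic form $Q$ is the one used in its Cauchy--Schwarz step. \citet[Appendix~A]{chen2026} reduce the Pearson correlation of two additive set functions to that of their coefficient vectors by using the covariance of the subset indicator. Our first step is the same classical sampling calculation~\citep{cochran1977}, with one of the two functions left arbitrary. \citet{saunshi2022} show, under independent sampling, that average influences determine the best linear datamodel. \citet{vary2026} use the Pearson LDS to correct for retraining noise, and \citet{hu2026} study how regularization interacts with random projection.

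Outside data attribution, \citet{dang2026} relate the $\lambda$-derivative of a ridge fit to a second application of the ridge smoother. Our Eq.~\eqref{eq:flow} is a standard resolvent identity of this kind. The geometric principle we use comes from the analysis of the subgradient method~\citep{shor1985,boyd2008}: a small step against the gradient of a convex function approaches every point of smaller value. What we add is the observation that the theorem is an instance of this principle, together with the resulting identity.

\section{A Convexity Argument for the Regularization Term}
\label{sec:main}

We first state the theorem, then explain the argument, and finally draw two consequences from it.

\subsection{Problem: The Sign of the Derivative in $\lambda$}

\paragraph{True effects and bilinear terms.} Define the vector of \emph{true effects} $\alpha\in\R^n$ by $\alpha_i:=\E[Y\mid z_i\in A]-\E Y$, and let $g:=\frac1nJ^\top\alpha$. The condition involves the quantities
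\[
r:=-v^\top(F+\lambda I_p)^{-1}g,\qquad
t_k:=v^\top(F+\lambda I_p)^{-k}Fv,\qquad
o:=\alpha^\top(JJ^\top+n\lambda I_n)^{-1}\alpha .
\]

\begin{theorem}[{\citet[Theorem~4.3]{wang2025}}]\label{thm:main}
We have $\dot c_p(\lambda)>0$ at every $\lambda>0$ for which
\begin{equation}
\frac{r}{\sqrt{o\,t_1}}>\frac{t_2}{\sqrt{t_3\,t_1}}. \label{eq:condition}
\end{equation}
\end{theorem}

\subsection{Analysis: The Condition as Membership in an Ellipsoid}

\paragraph{The quadratic form and the fitted vector.} Let
\begin{equation}
M:=\bigl(\tfrac1nJJ^\top+\lambda I_n\bigr)^{-1},\qquad
Q(x):=\ip{x}{Mx},\qquad
s:=r/t_2,\qquad
\fit:=s\tau. \label{eq:defs}
\end{equation}
The matrix $M$ is symmetric and positive definite, so $Q\ge0$. Substituting Eq.~\eqref{eq:tau} gives
\begin{equation}
\ip{\alpha}{\tau}=r,\qquad \ip{\tau}{\tau}=t_2. \label{eq:rt}
\end{equation}
Thus $\fit$ is the least-squares fit of $\alpha$ by a multiple of $\tau$.

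\paragraph{Intuition behind Theorem~\ref{thm:main}.} Up to a constant factor, $c_p$ is the cosine of the angle between $\alpha$ and $\tau$. While it is positive, it grows exactly when the line spanned by $\tau$ approaches $\alpha$. Hold $s$ fixed and raise $\lambda$. The nearest point $\fit$ of this line then has velocity $-M\fit$, which is an inward normal of the ellipsoid $\{x:Q(x)\le Q(\fit)\}$. Eq.~\eqref{eq:condition} says precisely that $s>0$ and that $\alpha$ is an interior point of this ellipsoid. An inward normal of a convex body makes an acute angle with the direction to any interior point, so $\fit$ moves closer to $\alpha$.

\begin{remark}[Proof Sketch for Theorem~\ref{thm:main}]
Two scalar moments give $c_p=\kappa r/\sqrt{t_2}$, where $\kappa>0$ does not depend on $\lambda$. One differentiation gives $\dot\tau=-M\tau$. Expanding a square then yields the identity
\begin{equation}
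\frac{2c_p\dot c_p}{\kappa^2}=Q(\fit)-Q(\alpha)+Q(\fit-\alpha), \label{eq:identity}
\end{equation}
which holds whether or not Eq.~\eqref{eq:condition} does. Under Eq.~\eqref{eq:condition}, both $c_p$ and $Q(\fit)-Q(\alpha)$ are positive. Appendix~\ref{app:main} contains the complete proof.
\end{remark}

\begin{remark}[Gradient Projection]
Projecting the gradients with $P\in\R^{p\times\tilde p}$ replaces $(J,v)$ by $(JP,P^\top v)$. The proof uses no property of this pair other than Eq.~\eqref{eq:stationary}, which $JP$ inherits. It therefore also proves the projected statement in \citep[Remark~4.5]{wang2025}.
\end{remark}

\subsection{Consequences: Refining the Condition and Testing Its Threshold}

By Eq.~\eqref{eq:identity}, when $c_p>0$ the theorem discards only the square $Q(\fit-\alpha)$. Part of this square is easy to keep.

\begin{proposition}[Only the Column Space Matters]\label{prop:column}
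Let $\alpha^\perp$ be the component of $\alpha$ orthogonal to the column space of $J$, and let $o':=o-\ip{\alpha^\perp}{\alpha^\perp}/\lambda$. Then $o'\ge0$, and $r\sqrt{t_3}>t_2\sqrt{o'}$ implies $\dot c_p(\lambda)>0$.
\end{proposition}

The difference matters for small $\lambda$: if $\alpha^\perp\ne0$, then $o$ diverges as $\lambda\to0$ while $o'$ stays bounded. On the other hand, if the left side of Eq.~\eqref{eq:condition} is kept as it is, its right side $\xi:=t_2/\sqrt{t_3t_1}$ cannot be lowered without further information about $Y$.

\begin{proposition}[Sharpness of the Threshold]\label{prop:sharp}
Fix $J,v,\lambda$ with $0<\xi<1$. For every $\ell\in(0,\xi]$ there is a real function $Y$ on the subsets of size $a$ for which $r/\sqrt{o\,t_1}=\ell$ and $\dot c_p(\lambda)\le0$.
\end{proposition}

The proofs are in Appendices~\ref{app:column} and~\ref{app:sharp}. Neither proposition is needed for Theorem~\ref{thm:main}.

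\section{Discussion and Conclusion}

The condition of \citet{wang2025} states that the true effects lie in a sublevel set of a convex quadratic down which regularization drives the scores. Table~\ref{tab:compare} shows what this reading saves. The calculation of \citet{chen2026} would shorten the first row of the original argument, but it does not bear on the other three. Both proofs ultimately rest on the associativity of $JJ^\top J$ and the positivity of $M$. Here they enter a single chain of equalities, and the only estimate is that a square is nonnegative.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{@{}p{0.18\linewidth}p{0.44\linewidth}p{0.30\linewidth}@{}}
\toprule
Task & Original proof~\citep[Appendix~B.3]{wang2025} & Appendix~\ref{app:main}\\
\midrule
Subset moments & A $p\times p$ covariance lemma and two binomial counts & Two scalar lines\\
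From $\R^p$ to $\R^n$ & A push-through lemma for powers of the resolvent & One differentiation\\
Derivative & A quotient with a square root, recast as an auxiliary inequality & The derivative of $r^2/t_2$\\
Sign & A case distinction, weighted Cauchy--Schwarz, and a product of inequalities & $Q(\fit-\alpha)\ge0$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.} Like the original theorem, our results concern the population Pearson correlation at an exact stationary point, and evaluating the condition requires $\alpha$ and hence retraining. We do not revisit the small-$\lambda$ lemma that \citet{wang2025} derive from the theorem, or their empirical choice of $0.5$ as a target for the average of $\xi$. Proposition~\ref{prop:sharp} ranges over arbitrary responses, and we do not claim that each of them arises from retraining a particular model.

\appendix

\section{Details of the Theoretical Analysis in Section~\ref{sec:main}}

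\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Step 1: the correlation.} The set $A$ contains a given example with probability $\pi_1=a/n$, and a given pair with probability $\pi_2=\pi_1\frac{a-1}{n-1}<\pi_1$. By Eq.~\eqref{eq:stationary} we have $\sum_i\tau_i=0$, so $\E X=0$. Using Eq.~\eqref{eq:rt},
\begin{align*}
\Cov(X,Y)&=\textstyle\sum_i\tau_i\,\E\bigl[\mathbf 1_{\{z_i\in A\}}(Y-\E Y)\bigr]=\pi_1\sum_i\tau_i\alpha_i=n\pi_1r,\\
\Var X&=\textstyle\pi_1\sum_i\tau_i^2+\pi_2\sum_{i\ne j}\tau_i\tau_j=(\pi_1-\pi_2)\sum_i\tau_i^2=n(\pi_1-\pi_2)t_2.
\end{align*}
Since $Y$ does not depend on $\lambda$, there is a constant $\kappa>0$ such that
\begin{equation}
c_p=\kappa\,r/\sqrt{t_2}. \label{eq:cp}
\end{equation}

\emph{Step 2: the motion of the scores.} Since $(\frac1nJJ^\top+\lambda I_n)J=J(F+\lambda I_p)$, we have $(\frac1nJJ^\top+\lambda I_n)\tau=-Jv$. The right side is constant in $\lambda$, so differentiating gives
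\begin{equation}
\dot\tau=-M\tau. \label{eq:flow}
\end{equation}
The definition of $t_k$ gives $\dot t_2=-2t_3$, and hence $Q(\tau)=-\ip{\tau}{\dot\tau}=-\frac12\dot t_2=t_3$. Also $Q(\alpha)=o$ by definition.

\emph{Step 3: one square.} Recall that $s=r/t_2$ and $\fit=s\tau$. Applying Eqs.~\eqref{eq:cp}, \eqref{eq:rt} and~\eqref{eq:flow} in turn,
\begin{align*}
\frac{2c_p\dot c_p}{\kappa^2}
=\frac{d}{d\lambda}\frac{r^2}{t_2}
=2s\dot r-s^2\dot t_2
&=2\ip{\alpha-\fit}{s\dot\tau}\\
&=2\ip{\fit-\alpha}{M\fit}
=Q(\fit)-Q(\alpha)+Q(\fit-\alpha).
\end{align*}
This is Eq.~\eqref{eq:identity}. After clearing denominators, Eq.~\eqref{eq:condition} reads $s\sqrt{t_3}>\sqrt o$. It gives $s>0$, so that $c_p>0$, and it gives $Q(\fit)=s^2t_3>o=Q(\alpha)$. As $Q(\fit-\alpha)\ge0$, we conclude that $\dot c_p>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:column}}
\label{app:column}

\begin{proof}
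Since $J^\top\alpha^\perp=0$, we have $M\alpha^\perp=\alpha^\perp/\lambda$. Therefore $Q(x\pm\alpha^\perp)=Q(x)+\ip{\alpha^\perp}{\alpha^\perp}/\lambda$ for every $x$ in the column space of $J$. This space contains both $\alpha':=\alpha-\alpha^\perp$ and $\fit-\alpha'$. Hence $o'=Q(\alpha')\ge0$, and Eq.~\eqref{eq:identity} becomes
\[
2c_p\dot c_p/\kappa^2=s^2t_3-o'+Q(\fit-\alpha').
\]
The hypothesis $s\sqrt{t_3}>\sqrt{o'}$ makes both $c_p$ and the right side positive.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

\begin{proof}
Let $b:=-Jv$, so that $Mb=\tau$ and $\ip{b}{\tau}=t_1$. The vector $e:=\tau-(t_2/t_1)b$ satisfies $\ip{e}{\tau}=0$, and consequently
\[
d:=Q(e)=\ip{e}{M\tau}=t_3-t_2^2/t_1=t_3(1-\xi^2)>0.
\]
For $\gamma\ge0$, put $w:=\tau+\gamma e$ and $Y:=\frac{n-1}{n-a}\sum_{z_i\in A}w_i$. The vector $w$ is nonzero and lies in the column space of $J$, so its entries sum to zero. Thus $\E Y=0$ and
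\[
\alpha_i=\tfrac{n-1}{n-a}\bigl(w_i-\tfrac{a-1}{n-1}w_i\bigr)=w_i .
\]
In particular, $Y$ is not constant. For this response, $r=t_2$, $\fit=\tau$, and $o=t_3+(2\gamma+\gamma^2)d$. Hence $c_p>0$, and the right side of Eq.~\eqref{eq:identity} equals $-2\gamma d\le0$. Finally, $r/\sqrt{o\,t_1}=\xi\sqrt{t_3/o}$ takes every value in $(0,\xi]$ as $\gamma$ ranges over $[0,\infty)$.
\end{proof}

\end{document}
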